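# The Worst-Case Computation Cost of Multi-User Linearly-Separable Computing with Few Spare Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Khalesi and Elia, $N$ servers, each transmitting $T$ times, deliver to $K$ users prescribed linear combinations over $\mathbb F_q$ of $L$ subfunctions. The computation cost is the largest fraction of servers that evaluate one subfunction. We study the cost of the hardest demand matrix for scalar linear schemes, with unconstrained communication cost, fixed $q$ and $T$, and $K$ proportional to $N$. We find its exact limit whenever the number $NT-K$ of spare transmissions tends to infinity and is $o(L)$.

Put $Q=q^T$. If $L/N\to\infty$, the cost is $H_Q^{-1}(K/NT)+o(1)$, where $H_Q$ is the $Q$-ary entropy function. The main case is $K\sim NT$ with $K/L\to R>0$, where the single-shot bounds of Khalesi and Elia tend to $0$ and $1-1/q$. There the limit is the Gilbert–Varshamov distance $H_Q^{-1}(1-R)$ up to a critical rate. Above that rate it is a constant multiple of $(1-R)/R$, and the usual counting bound is no longer tight. Spare servers are needed in general: for square $q\ge49$ the formula fails at $T=1$, $N=K$.

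The proof rests on an entropy inequality: the fraction of symmetric-channel capacity attained by any linear code is non-decreasing in the noise. When $NT-K$ is proportional to $L$, we obtain only upper and lower bounds, which differ by at most $1/\log_2Q$.

**Index Terms:** Distributed computing, linearly-separable functions, sparse matrix factorization, covering codes, Gilbert–Varshamov bound, syndrome entropy.

## I. Introduction

Coded distributed computing trades redundant computation for savings in communication, and linearly-separable functions [2] are a standard setting in which to measure the price. Khalesi and Elia [1] formulated the multi-user problem over a finite field and tied it to covering codes. We ask how far their bounds on the computation cost can be improved when the guarantee must hold for every demand.

*a) Preliminary description of the problem:* The requests of $K$ users form a matrix $\mathbf F\in\mathbb F_q^{K\times L}$. A scheme is a factorization $\mathbf F=\mathbf D\mathbf E$ in which each of $N$ servers owns $T$ rows of $\mathbf E$. Its cost $\gamma$ is the largest fraction of servers whose rows meet a single column.

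*b) Brief summary of earlier bounds:* For $T=1$, [1, Thm. 2] places the optimal cost between
$$H_q^{-1}\Big(\frac{\log_qL}{N}\Big)\qquad\text{and}\qquad H_q^{-1}\Big(\frac KN\Big).$$
For general $T$, [1, Thm. 4] gives the upper bound $TH_q^{-1}(K/NT)$. The lower bound vanishes unless $L$ is exponential in $N$, and the upper bounds ignore $L$.

Later work [3]–[5] limits the number of subfunctions per server. The nullspace schemes of Namboodiri, Peter, Malak and Elia [4], [5] adapt $\mathbf D$ to $\mathbf F$. In [5] they are matched by a counting converse as $q\to\infty$ under divisibility conditions, and up to constant factors when $q\ge L$. The same factorizations describe the outer dimension of a subspace [6] and linear data structures [7], where counting gives lower bounds for random matrices.

Over a fixed field, an exact worst-case answer faces an obstacle. If $T=1$ and $N=K$, the rows of $\mathbf E$ are words of the code generated by $\mathbf F$, so the cost is at least the relative distance of that code. The best possible distance is unknown, and for some fields it exceeds what counting predicts [9]. We show that any growing number of additional servers removes this obstacle.

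*c) Brief summary of the approach:* There are three steps.

- *Sparse vectors in one coset.* A coset of a code can contain many vectors lighter than every nonzero codeword. This is the averaging idea of Elias and Bassalygo [10]. Differences of such vectors are codewords, so each coset costs only one spare server.
- *Raising the density gradually.* Vectors of a given density may generate only a subcode. We raise the density in small steps and bound the sum of the densities used. This part is modelled on the proof of Minkowski's second theorem for lattices [11].
- *An entropy inequality.* Minkowski's proof uses the scaling of volume under dilation. In its place we prove a monotonicity property of syndrome entropy, which we have not seen in the literature. The closest results are the entropy bounds for noisy vectors of Wyner and Ziv [12] and Samorodnitsky [13]. Our proof uses the coordinatewise derivative familiar from area theorems [14] and a single-letter extremal property that appears in Gu and Polyanskiy [15].

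*d) Highlights of contributions:* All results on cost concern scalar linear schemes with fixed $q$ and $T$, and leave the communication cost unconstrained.

- Theorem 1 is the entropy inequality. It holds for every linear code over every finite field.
- Theorem 2 gives a scheme for every demand matrix. In coding terms, every long linear code of rate $R$ below a critical rate lies in a code of boundedly larger dimension that has a generator matrix with all column densities at most $H_q^{-1}(1-R)+\epsilon$. Here $R>0$ and $\epsilon>0$ are fixed. The binary critical rate is about $0.7565$.
- Theorem 3 is a converse that improves on plain counting by using block-diagonal demands.
- Theorem 4 determines the limiting worst-case cost when $K=\Theta(N)$, $NT-K\to\infty$ and $NT-K=o(L)$. It gives bounds when $NT-K$ is proportional to $L$.

### A. Paper Organization

Sections II and III give the model and its matrix form. Section IV states and discusses the results, and Section V concludes. The proofs are in the appendices.

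**Notations:** We write $Q=q^T$, $\theta=1-1/Q$ and
$$H_Q(p)=p\log_Q(Q-1)-p\log_Qp-(1-p)\log_Q(1-p).$$
The inverse $H_Q^{-1}$ maps $[0,1]$ to $[0,\theta]$, and is taken to be $0$ at negative arguments. Shannon entropy is $\mathsf H$, in base $Q$ unless stated otherwise. All codes are linear, and $\mathbf H_{\mathcal V}$ is a full-rank parity-check matrix of the code $\mathcal V$. Finally, $[L]=\{1,\dots,L\}$ and $x_+=\max(x,0)$.

## II. System Model

We use the model of [1]. There are $L$ subfunctions, with outputs $W_1,\dots,W_L\in\mathbb F_q$.

### A. Phases

First, user $k$ requests $\sum_\ell\mathbf F(k,\ell)W_\ell$. Next, a master who knows $\mathbf F$ assigns subfunction $\ell$ to a set $\mathcal W_\ell$ of servers. Finally, each server sends $T$ linear combinations of the outputs it has computed, and each user combines the received symbols linearly. Decoding must be correct for all values of the outputs. The schemes are scalar, meaning that outputs are not split into smaller packets.

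### B. Computation and Communication Costs

We call $\max_\ell|\mathcal W_\ell|$ the *load*. The computation cost $\gamma$ is the load divided by $N$. The communication cost $\delta$ is the total number of symbols received by the users, divided by $KN$.

We consider $K\le NT\le L$. If $L<NT$, every output can be computed once and sent uncoded. We allow idle servers, whereas [1] does not. Giving them distinct subfunctions raises $\gamma$ by at most $1/N$.

## III. Problem Formulation

Server $n$ is described by its block of coefficients $\mathbf E_n\in\mathbb F_q^{T\times L}$. It belongs to $\mathcal W_\ell$ when column $\ell$ of $\mathbf E_n$ is nonzero. Stack the blocks into $\mathbf E$. Decoding is possible exactly when $\mathbf F=\mathbf D\mathbf E$ for some $\mathbf D$, that is, when the rows of $\mathbf E$ span those of $\mathbf F$. Our object is
$$\gamma^*=\max_{\mathbf F\in\mathbb F_q^{K\times L}}\ \min_{\mathbf D\mathbf E=\mathbf F}\ \gamma .$$

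### A. Simple Example

Let $q=2$ and $T=1$, and let $\mathbf F$ generate the $[8,4,4]$ extended Hamming code:
$$\mathbf F=\begin{bmatrix}1&1&1&1&0&0&0&0\\1&1&0&0&1&1&0&0\\1&1&0&0&0&0&1&1\\1&0&1&0&1&0&1&0\end{bmatrix}.$$
With four servers, $\mathbf E$ generates the same code. It has eight distinct columns and total weight at least $16$. Only six vectors in $\mathbb F_2^4$ have weight two, so the load is at least three.

With five servers, send
$$W_1+W_2,\quad W_3+W_4,\quad W_5+W_6,\quad W_7+W_8,\quad W_1+W_3+W_5+W_7 .$$
The first four coefficient vectors lie in one coset of the code, and their differences serve users 1, 2 and 3. The last serves user 4. The load is now two.

## IV. The Worst-Case Computation Cost

### A. Establishing a Relationship to the Symmetric Channel

For $p\in[0,\theta]$, let $\mu_p$ be the law on $\mathbb F_Q$ that gives mass $1-p$ to zero and mass $p/(Q-1)$ to every other element.

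**Theorem 1.** *Let $\mathbf H\in\mathbb F_Q^{x\times L}$ have rank $x$. Let $\mathbf Z\in\mathbb F_Q^L$ have independent entries of law $\mu_p$, and put $g(p)=x-\mathsf H(\mathbf H\mathbf Z)$. Then*
$$\frac{g(p)}{1-H_Q(p)}\quad\text{is non-increasing on }[0,\theta).$$

*Proof:* See Appendix A. ∎

If $\mathbf X$ is uniform on $\ker\mathbf H$, then $I(\mathbf X;\mathbf X+\mathbf Z)=L(1-H_Q(p))-g(p)$. So the fraction of capacity that a linear code attains never falls as the channel gets worse. The ratio is constant when $\mathbf H$ is the identity. The statement is false for general input laws, as one slightly biased bit shows.

To apply the theorem, identify $\mathbb F_Q$ with $\mathbb F_q^T$. Then $\mathbf Z$ becomes a random $T\times L$ block, describing a server that computes each subfunction with probability $p$. For a code $\mathcal V\subseteq\mathbb F_q^L$, define
$$h_{\mathcal V}(p)=\mathsf H(\mathbf Z\mathbf H_{\mathcal V}^{\intercal}),\qquad g_{\mathcal V}(p)=L-\dim\mathcal V-h_{\mathcal V}(p)\ge0 .$$
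Theorem 1 applies to $g_{\mathcal V}$, with $\mathbf H_{\mathcal V}$ viewed over $\mathbb F_Q$.

### B. Bounds on the Optimal Computation Cost

Put $\psi(p)=H_Q(p)/(1-H_Q(p))$. Let $p_Q$ be the minimizer of $\psi(p)/p$ on $(0,\theta)$, and set
$$R_Q=1-H_Q(p_Q),\qquad \kappa_Q=\frac{p_Q}{\psi(p_Q)},\qquad
\Gamma_Q(R)=\begin{cases}H_Q^{-1}(1-R),&0\le R\le R_Q,\\[2pt] \kappa_Q\,\dfrac{1-R}{R},&R_Q\le R\le1.\end{cases}$$
Numerically, $p_2\approx0.0403$, $R_2\approx0.7565$ and $\kappa_2\approx0.1251$.

**Lemma 1.**

1. *The minimizer $p_Q$ is unique. On $(0,\theta)$, the expression $H_Q(p)^2+\log_Q(1-p)$ has the sign of $p-p_Q$.*
2. *For $R\in(0,1]$ there are $a_0\ge0$ and $a_1\in[0,1]$ such that $p\le a_0+a_1\psi(p)$ on $[0,\theta)$ and $a_0+a_1(1-R)/R=\Gamma_Q(R)$.*
3. *We have $H_Q^{-1}(1-R)\le\Gamma_Q(R)\le\theta(1-R)$. The first inequality is strict for $R_Q<R<1$.*

*Proof:* See Appendix E. ∎

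**Theorem 2.** *For all $q$, $T$ and $\epsilon>0$ there are integers $M_0,L_0$ with the following property. If $L\ge L_0$ and $1\le K\le K^+\le L$ are integers, then every $\mathbf F\in\mathbb F_q^{K\times L}$ has a scheme with at most $K^+/T+M_0$ servers and load at most*
$$\frac KT\,\Gamma_Q\Big(\frac{K^+}{L}\Big)+\epsilon L .$$

*Proof:* See Appendix B. ∎

Here is a sketch for $K^+=K$. Let $\mathcal C$ be the row space of $\mathbf F$, and let $\mathcal V$ be the subcode generated so far. While $h_{\mathcal V}(p)$ is noticeably larger than $h_{\mathcal C}(p)$, blocks of density $p$ with a common $\mathcal C$-syndrome generate many new dimensions of $\mathcal C$. When this stops, we raise $p$. If $k_j$ dimensions are gained at density $p_j$, Theorem 1 telescopes to
$$\sum_jk_j\psi(p_j)\lesssim L-K .$$
The load is about $\sum_jk_jp_j/T$, and Lemma 1 bounds it under this constraint.

**Theorem 3.** *For $1\le K'\le K$, put $L'=L-K+K'$ and $P=NT-K+K'$. Then*
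$$\gamma^*\ \ge\ \frac{P}{NT}\,H_Q^{-1}\Big(\frac{K'}{P}-\frac{K'}{L'}-\frac{NT}{PL'}\Big).$$

*Proof:* See Appendix C. ∎

The case $K'=K$ is the usual counting argument, versions of which appear in [5], [7]. Smaller $K'$ corresponds to demands $\operatorname{diag}(\mathbf I,\mathbf F')$. Their identity part uses up transmissions that could otherwise help to sparsify $\mathbf F'$.

**Theorem 4.** *Fix $q$ and $T$. Let $N\to\infty$ with $K\le NT\le L$ and*
$$\frac K{NT}\to\alpha>0,\qquad\frac KL\to R,\qquad NT-K\to\infty .$$

1. *If $\alpha=1$, then $\gamma^*\to\Gamma_Q(R)$.*
2. *If $R=0$, then $\gamma^*\to H_Q^{-1}(\alpha)$.*
3. *In all cases, every limit point of $\gamma^*$ lies between*
$$H_Q^{-1}(\alpha-R)\qquad\text{and}\qquad\min\big\{\alpha\,\Gamma_Q(R/\alpha),\ (1-R)H_Q^{-1}(\alpha)\big\}.$$
*These bounds differ by at most $1/\log_2Q$.*

*Proof:* See Appendix D. ∎

Parts 1 and 2 together cover the case $NT-K=o(L)$. Part 2 follows quickly from known methods, and part 1 is the main result. It cannot be extended to systems with no spare server.

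**Proposition 1.** *Let $q\ge49$ be a square and let $T=1$. There are $R>0$ and a sequence of systems with $N=K\to\infty$ and $K/L\to R$ along which $\liminf\gamma^*>\Gamma_q(R)$.*

*Proof:* See Appendix E. ∎

### C. Discussing the Results

Under the hypotheses of Theorem 4, the single-shot upper bound of [1] is optimal in the worst case if and only if $L/N\to\infty$. The table gives rounded limiting values for $q=2$ and $T=1$. The lower bound of [1] is zero in every row.

| $K/N$ | $K/L$ | Upper bound of [1] | Theorem 4 |
|---|---|---|---|
| 1 | 0.5 | 0.500 | 0.110 (exact limit) |
| 1 | 0.9 | 0.500 | 0.014 (exact limit) |
| 0.9 | 0.45 | 0.316 | 0.094 to 0.099 |
| 0.5 | 0.25 | 0.110 | 0.042 to 0.055 |

For many shots, fix $K/N$ and let $L/N\to\infty$. The bound $TH_q^{-1}(K/NT)$ of [1] has order $1/\log T$. The true value $H_{q^T}^{-1}(K/NT)$ is asymptotic to $K/NT$ as $T\to\infty$. This is also the cost of letting $K/T$ servers compute everything.

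Our savings for $R>0$ require communication. If $\delta\to0$, there are only $q^{o(KN)}$ possible matrices $\mathbf D$. The count in Appendix C, with $K'=K$, then gives the worst-case lower bound $H_Q^{-1}(\alpha)$ for every $R$.

## V. Conclusions

For scalar linear schemes with $K$ proportional to $N$, we have found the limiting worst-case computation cost when the number of spare transmissions grows but is $o(L)$. When $K\sim NT$, no demand costs more than the counting bound up to rate $R_Q$. Above that rate, block-diagonal demands cost more, and they attain the worst case.

We have not determined the limit when $0<R<\alpha<1$. Our schemes also use sampling conditioned on a syndrome, and we give no efficient algorithm for finding them.

## Appendix A: Proof of Theorem 1

Entropies in this appendix are in nats. Put $\Lambda=\ln Q$, $\eta(p)=\mathsf H(\mu_p)$ and $w(y)=\Lambda/y-1$. For a positive probability vector $f$ on $Q$ points, let
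$$\mathcal E(f)=\sum_a\Big(f_a-\frac1Q\Big)\ln f_a=-\mathsf H(f)-\frac1Q\sum_a\ln f_a .$$
For $0<p<\theta$, write $u=1-p$ and $b=\eta'(p)=\ln\frac{(Q-1)u}{p}$. As $p$ decreases from $\theta$ to $0$, $b$ increases from $0$ to $\infty$. Direct calculation gives
$$\frac{dp}{db}=-pu,\qquad\eta=pb-\ln u,\qquad\theta-p=\theta u(1-e^{-b}),\qquad\mathcal E(\mu_p)=(\theta-p)b .\tag{1}$$

**Lemma 2.** *Let $0<p<\theta$ and $c(p)=\mathcal E(\mu_p)/w(\eta(p))$. If $f$ is positive and $\mathsf H(f)\ge\eta(p)$, then $\mathcal E(f)\ge c(p)\,w(\mathsf H(f))$.*

*Proof:* This is trivial for uniform $f$. Otherwise choose $\tilde p\in[p,\theta)$ with $\eta(\tilde p)=\mathsf H(f)$. It suffices to show that $\mathcal E(f)\ge\mathcal E(\mu_{\tilde p})$ and that $c$ is non-decreasing.

The first fact is the extremal property from [15], and we include a short proof. Put $z_0=\tilde p/(Q-1)$ and $z_1=1-\tilde p>z_0$. Choose coefficients so that
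$$\varphi(z)=\lambda_0+\lambda_1z+\lambda_2z\ln z-\ln z$$
satisfies $\varphi(z_0)=\varphi'(z_0)=\varphi(z_1)=0$. This linear system is solvable, because no nonzero combination of $1,z,z\ln z$ has three zeros counted with multiplicity.

The second derivative $\varphi''(z)=(\lambda_2z+1)/z^2$ has at most one zero. By Rolle's theorem, $z_0$ is exactly a double zero of $\varphi$, and $z_1$ is the only other zero. Since $\varphi(0^+)=+\infty$, we have $\varphi\ge0$ on $(0,z_1]$.

Fano's inequality $\mathsf H(f)\le\eta(1-\max_af_a)$ shows that all $f_a\le z_1$. The vectors $f$ and $\mu_{\tilde p}$ have equal sums and entropies, so
$$0\le\sum_a\varphi(f_a)-\sum_a\varphi(\mu_{\tilde p}(a))=\sum_a\ln\mu_{\tilde p}(a)-\sum_a\ln f_a .$$
This gives $\mathcal E(f)\ge\mathcal E(\mu_{\tilde p})$.

For the second fact, regard $\mathcal E(\mu_p)$ and $w(\eta)$ as increasing functions of $b$ that vanish at $b=0$. By (1), the ratio of their derivatives is
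$$\frac{\theta-p+bpu}{\Lambda bpu/\eta^2}=\frac{\eta^2+\theta\Psi}{\Lambda},\qquad\text{where }\ \Psi=\frac{\eta^2(1-e^{-b})}{bp}.\tag{2}$$
The function $\eta$ decreases in $b$. Using $\eta\le pb+p/u$ and $e^b-1\ge b+b^2/2$, we also get
$$\frac{d\ln\Psi}{db}=u-\frac{2bpu}{\eta}-\frac1b+\frac1{e^b-1}\ \le\ u-\frac{2bu^2}{1+bu}-\frac1{2+b}=\frac{2u-1-bu^2(2+b)}{(1+bu)(2+b)} .$$
This is negative if $u\le1/2$. If $u>1/2$, then $b\ge\ln\frac u{1-u}\ge2(2u-1)$, so it is again non-positive. Thus (2) is non-increasing in $b$, and $\mathcal E(\mu_p)$ is a concave function of $w(\eta)$ through the origin. Hence $c$ is non-increasing in $b$, and so non-decreasing in $p$. ∎

We now prove the theorem. Delete the zero columns of $\mathbf H$, and call the remaining columns $\mathbf h_1,\dots,\mathbf h_L$. Put $\mathbf S=\sum_\ell Z_\ell\mathbf h_\ell$, so that in nats $g=x\Lambda-\mathsf H(\mathbf S)$. Fix $0<p<\theta$.

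*Step 1: the derivative.* Let $f_\ell$ be the conditional law of $\mathbf S$ given its class modulo $\langle\mathbf h_\ell\rangle$. This is a random law on a line of $Q$ points. Put $\eta_\ell=\mathbb E\,\mathsf H(f_\ell)$ and $w_\ell=w(\eta_\ell)\ge0$.

Let $\nu$ be the conditional law of $\mathbf S-Z_\ell\mathbf h_\ell$ given the same class. Since $Z_\ell$ is independent of that vector,
$$f_\ell=\nu*\mu_p=\Big(1-\frac p\theta\Big)\nu+\frac p\theta\cdot\frac1Q .$$
In particular, $f_\ell$ is positive and $\mathsf H(f_\ell)\ge\eta(p)$.

Now vary the parameter of $Z_\ell$ alone. The law of the class and $\nu$ stay fixed, while $f_\ell$ has derivative $-(f_\ell-1/Q)/(\theta-p)$. Sum the resulting partial derivatives of $\mathsf H(\mathbf S)$ over $\ell$. Lemma 2 and the convexity of $w$ give
$$-(\theta-p)\,g'(p)=\sum_\ell\mathbb E\,\mathcal E(f_\ell)\ \ge\ c(p)\sum_\ell w_\ell .\tag{3}$$

*Step 2: a greedy basis.* Order the columns so that $w_1\le\dots\le w_L$, and put $w_0=0$. Let
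$$\mathcal U_j=\langle\mathbf h_1,\dots,\mathbf h_j\rangle,\qquad\mathbf S_j=\mathbf S\bmod\mathcal U_j,\qquad\mathcal I=\{j:\mathcal U_j\ne\mathcal U_{j-1}\}.$$
Then $|\mathcal I|=x$. For $i\in\mathcal I$, the variables $\mathbf S_{i-1}$ and $\mathbf S\bmod\langle\mathbf h_i\rangle$ together determine $\mathbf S$, and each of them determines $\mathbf S_i$. Therefore
$$\eta_i=\mathsf H\big(\mathbf S_{i-1}\mid\mathbf S\bmod\langle\mathbf h_i\rangle\big)\le\mathsf H(\mathbf S_{i-1}\mid\mathbf S_i)=\mathsf H(\mathbf S_{i-1})-\mathsf H(\mathbf S_i).$$
Since $\mathbf S_j$ depends only on $Z_{j+1},\dots,Z_L$, we obtain
$$\sum_{i\in\mathcal I,\ i>j}\eta_i\ \le\ \mathsf H(\mathbf S_j)\ \le\ (L-j)\,\eta(p),\qquad0\le j<L.\tag{4}$$
Multiplying (4) by $w_{j+1}-w_j\ge0$ and summing over $j$ gives $\sum_{i\in\mathcal I}w_i\eta_i\le\eta(p)\sum_\ell w_\ell$. The left inequality of (4) at $j=0$ then yields
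$$g\ \le\ \sum_{i\in\mathcal I}(\Lambda-\eta_i)=\sum_{i\in\mathcal I}w_i\eta_i\ \le\ \eta(p)\sum_\ell w_\ell .\tag{5}$$

By (1), $c(p)=(\theta-p)\eta'\eta/(\Lambda-\eta)$. So (3) and (5) give $-g'\ge g\,\eta'/(\Lambda-\eta)$. Hence $g/(\Lambda-\eta)$ is non-increasing on $(0,\theta)$, and by continuity on $[0,\theta)$. ∎

## Appendix B: Proof of Theorem 2

Here $o(1)$ terms vanish as $L\to\infty$, uniformly over the codes and sets involved, for fixed $q,T,p,\sigma,J$. Let $\mathcal C^{[T]}$ be the group of $T\times L$ matrices with all rows in $\mathcal C$. The law of $\mathbf Z$ is invariant under invertible row operations.

We need one concentration fact. Let $0<p\le\theta$, let $\mathcal G$ be an additive subgroup of $\mathbb F_q^{T\times L}$, and put
$$\imath_{\mathcal G}(\mathbf z)=-\log_Q\Pr[\mathbf Z\in\mathbf z+\mathcal G].$$
Changing one column of $\mathbf z$ translates the coset, and changes the probability of each of its points by a factor of at most $(Q-1)(1-p)/p$. So $\imath_{\mathcal G}$ has differences bounded by a constant $d=d(Q,p)>0$. McDiarmid's bounded-differences inequality [16] gives
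$$\Pr\big[\,|\imath_{\mathcal G}(\mathbf Z)-\mathsf H(\mathbf Z\bmod\mathcal G)|>\beta L\,\big]\le2e^{-2\beta^2L/d^2}\qquad(\beta>0).\tag{6}$$
This remains true if some columns of $\mathbf Z$ are fixed to zero.

### A. Two Ways to Add Servers

**Lemma 3.** *Fix $\sigma>0$ and $0<p\le\theta$. Suppose that $\mathcal V\subseteq\mathcal C$ and $h_{\mathcal V}(p)-h_{\mathcal C}(p)\ge\sigma L$. Let $\mathcal B\subseteq[L]$ have size at most $\sigma L/2$, and let $m\le\sigma L/(8T)$.*

*Set the columns of $\mathbf Z$ in $\mathcal B$ to zero. Draw its $\mathcal C$-syndrome, and then draw conditionally independent copies $\mathbf Z_0,\dots,\mathbf Z_m$ with that syndrome. With probability $1-o(1)$, the $mT$ rows of the matrices $\mathbf Z_i-\mathbf Z_0$, $i\in[m]$, are words of $\mathcal C$ that are linearly independent modulo $\mathcal V$.*

*Proof:* The rows lie in $\mathcal C$ because the syndromes agree. Zeroing a column lowers the entropy of the $\mathcal V$-syndrome by at most one. It cannot raise the entropy of the $\mathcal C$-syndrome, since it removes an independent summand. Hence
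$$\mathsf H(\mathbf Z\mathbf H_{\mathcal V}^{\intercal}\mid\mathbf Z\mathbf H_{\mathcal C}^{\intercal})\ge\sigma L/2 .$$
By subadditivity over the rows and invariance under row operations, every nonzero $\mathbf u\in\mathbb F_q^T$ satisfies
$$\mathsf H(\mathbf u^{\intercal}\mathbf Z\mathbf H_{\mathcal V}^{\intercal}\mid\mathbf Z\mathbf H_{\mathcal C}^{\intercal})\ge\sigma L/(2T).$$

Put $\mathcal G=\mathcal C^{[T]}$ and $\mathcal G_{\mathbf u}=\{\mathbf X\in\mathcal G:\mathbf u^{\intercal}\mathbf X\in\mathcal V\}$. The last conditional entropy is the mean of $\imath_{\mathcal G_{\mathbf u}}-\imath_{\mathcal G}$. Call $\mathbf z$ *good* if this difference is at least $\sigma L/(4T)$ at $\mathbf z$ for all $\mathbf u\ne0$. By (6), all the $\mathbf Z_i$ are good with probability $1-o(1)$.

Condition on $\mathbf Z_0,\dots,\mathbf Z_{i-1}$. A dependence at step $i$ places $\mathbf u^{\intercal}\mathbf Z_i$, for some $\mathbf u\ne0$, in one of at most $Q^m$ specified cosets of $\mathcal V$. For each $\mathbf u$ and each coset, the probability that this happens with $\mathbf Z_i$ good is at most $Q^{-\sigma L/(4T)}$. The sum over steps, vectors $\mathbf u$ and cosets is at most $mQ^{1+m-\sigma L/(4T)}=o(1)$. ∎

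The next lemma is used only when $K^+>K$. It is an entropy version of the greedy enlargement of covering codes used in [1], [8].

**Lemma 4.** *Fix $\sigma>0$, $0<p<\theta$ and an integer $J$. Split $[L]$ into $J$ intervals. If $g_{\mathcal C}(p)\ge\sigma L$, then some row vector $\mathbf v$ supported in one interval satisfies*
$$g_{\mathcal C+\langle\mathbf v\rangle}(p)\le g_{\mathcal C}(p)-1+o(1).$$

*Proof:* Let $\mathbf Y$ be $\mathbf Z$ plus an independent uniform element of $\mathcal C^{[T]}$. Then $g_{\mathcal C}(p)=L-\mathsf H(\mathbf Y)$.

We can make $\mathbf Y$ uniform by adding $JT$ independent pieces, each uniform on one interval of one row. For independent summands, data processing gives
$$\mathsf H(\mathbf Y+\mathbf A+\mathbf B)-\mathsf H(\mathbf Y+\mathbf A)\le\mathsf H(\mathbf Y+\mathbf B)-\mathsf H(\mathbf Y).$$
So one piece alone raises the entropy by at least $4\beta L$, where $\beta=\sigma/(4JT)$. Let $\mathbf v$ be uniform among vectors supported in its interval. By row invariance,
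$$\mathsf H(\mathbf Y+\mathbf u\mathbf v)\ge\mathsf H(\mathbf Y)+4\beta L\qquad\text{for every nonzero }\mathbf u\in\mathbb F_q^T.$$

Let $\mathcal T=\{\mathbf y:\Pr[\mathbf Y=\mathbf y]\ge Q^{-\mathsf H(\mathbf Y)-\beta L}\}$, so that $|\mathcal T|\le Q^{\mathsf H(\mathbf Y)+\beta L}$. Both $\mathbf Y$ and $\mathbf Y+\mathbf u\mathbf v$ are $\mathbf Z$ plus a uniform element of a subgroup, so (6) concentrates their log-probabilities. Thus $\Pr[\mathbf Y\in\mathcal T]=1-o(1)$, while
$$\Pr[\mathbf Y+\mathbf u\mathbf v\in\mathcal T]\le o(1)+|\mathcal T|\,Q^{-\mathsf H(\mathbf Y)-3\beta L}=o(1).$$

Fix a value of $\mathbf v$ for which the sum of these probabilities over $\mathbf u\ne0$ is $o(1)$. Let $\mathbf U$ be independent and uniform on $\mathbb F_q^T$. Then $\mathbf U$ can be recovered from $\mathbf Y+\mathbf U\mathbf v$ with error probability $o(1)$, by testing which shift lies in $\mathcal T$. Fano's inequality gives
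$$g_{\mathcal C}(p)-g_{\mathcal C+\langle\mathbf v\rangle}(p)=\mathsf H(\mathbf Y+\mathbf U\mathbf v)-\mathsf H(\mathbf Y)=I(\mathbf U;\mathbf Y+\mathbf U\mathbf v)=1-o(1).\qquad∎$$

### B. The Construction

Assume $\epsilon<1/2$. It suffices to prove the load bound with $8\epsilon L$ in place of $\epsilon L$. Put
$$J=\lceil1/\epsilon\rceil,\qquad p_i=\frac{i\theta}J,\qquad c_i=1-H_Q(p_i),\qquad\sigma=\frac{\epsilon\,c_{J-1}}J,\qquad m=\Big\lfloor\frac{\epsilon^2\sigma L}{8T}\Big\rfloor,\qquad M=K^+-K .$$
Here $1=c_0>\dots>c_J=0$. By convexity, $c_i-c_{i+1}\ge c_{J-1}$ for all $i<J$.

We maintain codes $\mathcal V\subseteq\mathcal C$, where $\mathcal V$ lies in the span of the rows already assigned to servers. Initially $\mathcal V=\{0\}$ and $\mathcal C=\mathcal C_0$, a $K$-dimensional code containing the rows of $\mathbf F$. Call $y=\dim\mathcal C-\dim\mathcal V$ the *deficit*.

A *round at level $p$* repeats the following operation while $h_{\mathcal V}(p)-h_{\mathcal C}(p)\ge\sigma L$. Take a successful outcome of Lemma 3, assign $\mathbf Z_0,\dots,\mathbf Z_m$ to $m+1$ new servers, and add the $mT$ difference rows to $\mathcal V$. We call this operation a *batch*.

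Let $s\in[J]$ be least with $g_{\mathcal C_0}(p_s)\le M$. It exists because $g_{\mathcal C_0}(\theta)=0$. The scheme is built as follows.

1. For $i=1,\dots,s-1$, run round $i$ at level $p_i$.
2. While $g_{\mathcal C}(p_s)\ge\sigma L$, add a vector from Lemma 4 to both $\mathcal C$ and $\mathcal V$. Use fixed intervals of length at most $\lceil L/J\rceil$. Assign these vectors to servers in groups of at most $T$ from the same interval.
3. Run round $s$ at level $p_{\min(s+1,J)}$.
4. Assign a basis of $\mathcal C$ modulo $\mathcal V$ to $\lceil y/T\rceil$ servers.

The assigned rows span a space containing $\mathcal C_0$, so all users can decode.

Step 2 adds at most $M$ vectors, since after $M$ additions we have $g_{\mathcal C}(p_s)\le M\cdot o(1)<\sigma L$. Each lies outside the current $\mathcal C$, so these vectors are independent and leave the deficit unchanged. Each batch lowers the deficit by $mT$, so for large $L$ there are at most $B=16/(\epsilon^2\sigma)$ batches. The number of servers is therefore at most $K^+/T+B+J+1$.

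### C. Balancing the Columns

We now specify $\mathcal B$ and the outcome used in each batch. Leave the blocks $\mathbf Z_0$ aside. Let $e_\ell$ be the number of batch blocks so far that meet column $\ell$, minus the sum of $mp$ over those batches. Put
$$\Phi=\sum_\ell(e_\ell)_+^2,\qquad\mathcal B=\{\ell:e_\ell>\epsilon L\}.$$
We maintain $\Phi\le2jm^2L$ after $j$ batches. Since $jm\le L$, this gives $|\mathcal B|\le2m/\epsilon^2\le\sigma L/2$, so Lemma 3 applies.

In the next random batch, $e_\ell$ changes by some $\xi_\ell$ with $|\xi_\ell|\le m$ and $\mathbb E\xi_\ell\le0$. We have $(e+\xi)_+^2\le(e_++\xi)^2$, so the new $\Phi$ has mean at most $(2j+1)m^2L$. Conditioning on success multiplies this bound by at most $1+o(1)$. As $j\le B$, some successful outcome has $\Phi\le(2j+2)m^2L$, and we use that outcome.

Columns in $\mathcal B$ receive nothing from the batch. Hence at all times
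$$e_\ell\le\epsilon L+m\qquad\text{for every }\ell.\tag{7}$$

### D. Bounding the Load

For all $p$,
$$g_{\mathcal V}(p)=g_{\mathcal C}(p)+y-\big(h_{\mathcal V}(p)-h_{\mathcal C}(p)\big).$$
The bracket is non-negative, and it is less than $\sigma L$ after a round at level $p$. So after a round at level $p_i$ with $i<J$, Theorem 1 applied to $\mathcal V$ gives
$$\frac{g_{\mathcal C}(p_i)+y-\sigma L}{c_i}\le\frac{g_{\mathcal V}(p_i)}{c_i}\le\frac{g_{\mathcal V}(p_{i-1})}{c_{i-1}}\le\frac{g_{\mathcal C}(p_{i-1})+y}{c_{i-1}} .\tag{8}$$

First we show that $y\le\epsilon L$ after Step 3. If that round has level $\theta$, the bracket equals $y$, so $y<\sigma L$. Otherwise apply (8) with $i=s+1$ and use $g_{\mathcal C}(p_s)<\sigma L$. This gives $y(c_s-c_{s+1})\le2\sigma L$, and again $y\le\epsilon L$.

Next, let $k_j$ be the number of dimensions gained in round $j$, and put
$$\Sigma=\sum_{j=1}^sk_j\psi(p_{j-1}).$$
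The deficit $y_i$ after round $i$ is at least $k_{i+1}+\dots+k_s$, and $\psi(p_i)=1/c_i-1$. Also $g_{\mathcal C_0}(0)=L-K$ and $g_{\mathcal C_0}(p_{s-1})\ge M$. The latter follows from the choice of $s$, or from $L-K\ge M$ when $s=1$. Summing (8) over the rounds of Step 1 therefore gives
$$\Sigma\le\sum_{i=1}^{s-1}y_i\Big(\frac1{c_i}-\frac1{c_{i-1}}\Big)\le L-K-\frac M{c_{s-1}}+\epsilon L .$$

Since $\sum_jk_j\le K$, we have $1/c_{s-1}=1+\psi(p_{s-1})\ge1+\Sigma/K$. Substituting and rearranging gives
$$\Sigma\le K\,\frac{L-K^+}{K^+}+\epsilon L .$$
Round $j$ has level at most $p_{j-1}+2\epsilon$. By Lemma 1(2) with $R=K^+/L$,
$$\sum_jk_j(p_{j-1}+2\epsilon)\le a_0K+a_1\Sigma+2\epsilon L\le K\,\Gamma_Q(K^+/L)+3\epsilon L .$$

By (7), the batches contribute at most $\frac KT\Gamma_Q(K^+/L)+4\epsilon L+m+B$ to each column. Steps 2 and 4 contribute at most $\epsilon L+1$ each. Since $m\le\epsilon L$, the total is at most $\frac KT\Gamma_Q(K^+/L)+8\epsilon L$ for large $L$. ∎

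## Appendix C: Proof of Theorem 3

Put $t=\gamma^*N\ge1$ and $\lambda=tT/P$. The claim is immediate if $\lambda>\theta$, so assume $\lambda\le\theta$.

For each $\mathbf F'\in\mathbb F_q^{K'\times L'}$, take a scheme of load at most $t$ for $\operatorname{diag}(\mathbf I_{K-K'},\mathbf F')$. The row space of $\mathbf E$ contains the first $K-K'$ unit vectors. Deleting the first $K-K'$ columns therefore leaves a matrix of rank at most $P$, whose row space contains that of $\mathbf F'$. Keep $P$ rows that span this row space. This gives $\mathbf F'=\mathbf D'\mathbf E'$ with $\mathbf D'\in\mathbb F_q^{K'\times P}$.

There are at most $2^{NT}$ choices for the set of kept rows. Fix one, and suppose that server $n$ keeps $T_n$ rows, so that $\sum_nT_n=P$. For $0<z\le1$, the number of columns that meet at most $t$ servers is at most
$$z^{-t}\prod_n\big(1+(q^{T_n}-1)z\big)\le z^{-t}\big(1+(Q-1)z\big)^{P/T}.$$
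The inequality holds because $j\mapsto\ln(1-z+zq^j)$ is convex and vanishes at $0$. At $z=\lambda/((Q-1)(1-\lambda))$, the right side equals $q^{PH_Q(\lambda)}$.

Every $\mathbf F'$ must arise, so
$$q^{K'L'}\le2^{NT}\,q^{K'P}\,q^{L'PH_Q(\lambda)} .$$
Taking logarithms and using $\gamma^*=\lambda P/(NT)$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

*Lower bounds.* Theorem 3 with $K'=K$ gives $\liminf\gamma^*\ge H_Q^{-1}(\alpha-R)$.

Now let $\alpha=1$ and $R_Q<R<1$. Take $K'=\lfloor(L-K)R_Q/(1-R_Q)\rfloor$, which lies in $[K]$ for large $N$. Then $P\sim K'=\Theta(N)$ and $K'/L'\to R_Q$. Theorem 3 gives
$$\liminf\gamma^*\ge\frac{1-R}R\cdot\frac{R_Q}{1-R_Q}\cdot p_Q=\Gamma_Q(R).$$
Thus $\liminf\gamma^*\ge\Gamma_Q(R)$ for all $R$ when $\alpha=1$.

*Upper bound for $R=0$.* We use the construction of [1] over $\mathbb F_Q$. Suppose that a code over $\mathbb F_Q$ has length $n$, redundancy $k$ and covering radius at most $\rho n$. Read each column of a demand with at most $kT$ rows as a syndrome, and choose a lightest preimage. This gives a scheme with $n$ servers and load at most $\rho n$, in which zero columns of the demand are not computed.

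For fixed $0<\rho<\theta$, such codes exist with $k\ge nH_Q(\rho)-o(n)$ [8]. Taking $n=N$ and $\rho\downarrow H_Q^{-1}(\alpha)$ proves part 2 for $\alpha<1$. For $\alpha=1$, use the repetition code. It has covering radius at most $\theta N$ and redundancy $N-1$, which is at least $K/T$ for large $N$. Since $H_Q^{-1}(\alpha)\le\alpha\theta$, this also settles parts 1 and 3 for $R=0$.

*Upper bounds for $R>0$.* Now $L=O(N)$. Apply Theorem 2 with $K^+=T(N-M_0)$, which is at least $K$ for large $N$. Letting $N\to\infty$ and then $\epsilon\to0$ gives
$$\limsup\gamma^*\le\alpha\,\Gamma_Q(R/\alpha).$$
This completes part 1. When $\alpha=1$, it also implies the second upper bound of part 3, by Lemma 1(3).

When $\alpha<1$, fix $\rho\in(H_Q^{-1}(\alpha),\theta)$ and a covering code as above with constant length $n$ and $k>\alpha n$. Apply Theorem 2 with $kT$ shots and $K^+=K$. By Lemma 1(3), it gives $K/(kT)+O(1)$ virtual servers and load at most $(1-R)K/(kT)+\epsilon L$.

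Regard the block of each virtual server as a demand, and serve it with $n$ real servers using the covering code. For large $N$ this takes at most $N$ servers, and the load is at most $(1-R)\rho N+\epsilon nL$. Letting $\epsilon\to0$ and then $\rho\downarrow H_Q^{-1}(\alpha)$ gives the second upper bound.

Finally, $\alpha\Gamma_Q(R/\alpha)\le\alpha-R$ by Lemma 1(3). The inequality $H_Q(p)\le p+\log_Q2$ gives $H_Q^{-1}(\alpha-R)\ge\alpha-R-1/\log_2Q$. This bounds the gap in part 3. ∎

## Appendix E: Various Proofs

### A. Proof of Lemma 1

Use the notation of (1). Since $\psi=\Lambda/(\Lambda-\eta)-1$, the second derivative $\psi''(p)$ has the sign of
$$\chi=2b^2pu-(\Lambda-\eta),\qquad\text{and}\qquad\frac{d\chi}{db}=bpu\,\big(3-2b(1-2p)\big).$$
As $b$ grows, $b(1-2p)$ is non-positive while $p\ge1/2$, and afterwards increases to infinity. So $\chi$ rises from $0$ and then falls to $-\Lambda$. Thus, as $p$ increases, $\psi$ is first strictly concave and then strictly convex.

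The function $p\psi'-\psi$ starts at $0$ and has derivative $p\psi''$. It must become positive, because $\psi(p)/p\to\infty$ as $p\to\theta$. Hence it has a unique zero $p_Q$, which lies in the convex range. Moreover,
$$(1-H_Q)^2(p\psi'-\psi)=pH_Q'-H_Q+H_Q^2=H_Q^2+\log_Q(1-p).$$
This proves part 1.

Concavity gives $H_Q(p)\ge p/\theta$. It follows that $H_Q^{-1}(1-R)\le\theta(1-R)$ and $\kappa_Q\le\theta R_Q$, which gives the upper bound in part 3. The lower bound follows from $p\le\kappa_Q\psi(p)$, which is strict for $0<p<p_Q$, and from $\psi(H_Q^{-1}(1-R))=(1-R)/R$.

For part 2 with $R\ge R_Q$, take $a_0=0$ and $a_1=\kappa_Q$. For $R<R_Q$, consider the function equal to $p/\kappa_Q$ on $[0,p_Q]$ and to $\psi$ afterwards. It is convex and lies below $\psi$. Write its tangent at $H_Q^{-1}(1-R)$ as $p\mapsto(p-a_0)/a_1$. This tangent lies below $\psi$, has slope at least $1/\kappa_Q\ge1$, and is non-positive at $0$. These are the required properties. ∎

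### B. Proof of Proposition 1

Let $p=(q-1)/(2q-1)$ and $R=1-H_q(p)$. Then
$$H_q(p)=p+\log_q(2-1/q).$$
For $q\ge49$ we have $H_q(p)^2>0.24>-\log_q(1-p)$. So $p>p_q$ by Lemma 1, and $\Gamma_q(R)=p$.

For square $q$, Tsfasman, Vlăduţ and Zink [9] give linear codes of growing length, with rate tending to $R$ and relative distance at least
$$1-R-\frac1{\sqrt q-1}-o(1)=p+\log_q\Big(2-\frac1q\Big)-\frac1{\sqrt q-1}-o(1).$$
The limit exceeds $p$ at $q=49$, where $\log_{49}(97/49)>0.175>1/6$. It does so for all larger $q$ as well, because $(\sqrt q-1)/\ln q$ is increasing.

Let $\mathbf F$ generate such a code. With $N=K$, the matrix $\mathbf D$ is invertible, so every row of $\mathbf E$ is a nonzero codeword. Averaging over the columns shows that $\gamma$ is at least the relative distance. ∎
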